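# TUMBLEWEED IS PSPACE-COMPLETE IN LEGAL PLAY WITHOUT GRAY STONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Tumbleweed is a two-player territorial game of sight lines on a hexagonal board. Bahack proved PSPACE-completeness for a generalization with arbitrarily many gray (neutral) stones, asked whether these stones can be avoided, and conjectured that naturally reachable configurations are no easier than arbitrary ones.

We prove that, on boards of arbitrary size, deciding the winner is PSPACE-complete for configurations that have no gray stone and are reached by legal play without passes, from any prescribed setup. The winner of our configurations can force a lead of a constant fraction of the board, so the score is also PSPACE-hard to approximate within some constant factor. If passes are allowed, hardness persists for configurations reached from the setup with stones in opposite corners by play in which only the last move may change the theoretical winner.

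The construction rests on a lattice of red stones in which Red can gain nothing without a foothold, and gains a constant fraction of the board with one.

Combinatorial Games, Complexity of Games, PSPACE-complete Problems, Reachable Positions, Hardness of Approximation.

## 1. Introduction

Mike Zapawa's game Tumbleweed [5] begins with one red, one white and one gray stone. Bahack [1] showed that it is PSPACE-complete to decide the winner of an arbitrary configuration. That reduction builds its walls from many gray stones, which no move can create, so its configurations never occur in a game. The paper asks for a reduction without gray stones [1, §5.3], and conjectures that configurations arising in normal or optimal play are as hard as arbitrary ones [1, §5.2]. We know of no later work on either point. Hardness for legally reachable positions was recently proved for Fjords [3] and NoGo [2].

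We remove the gray stones and prove hardness for legal play from any prescribed setup. In our configurations the winner can force at least $(\frac12+10^{-5})N$ of the $N$ cells (Theorem 10 and Corollary 11). For play from the setup with stones in opposite corners, with passes allowed, we show that one mistake is enough to make the problem hard (Theorem 12). With no mistake, Red is always the winner from that setup.

Two ideas come from [1]: a race in which each Red move forces a White reply, so that lines can cross, and a territory that balances the score. Encoding variables by a chain of two-way choices goes back to the reductions for Geography [7, 6].

In §2 we give the rules, the decision problem and a claim about passing.

In §3 we recall the formula game and draw it as a system of tracks.

In §4 we place the tracks on the board, give strategies for both players, and build the game records.

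In §5 we discuss the technique and the scope of the results.

## 2. Tumbleweed and its Game Records

2.1. **Board, Stones and Sight.** We use the rules of [1]. The board of **radius** $K$ consists of the cells $(x,y)\in\mathbb Z^2$ with $|x|,|y|,|x+y|\le K$. It has $N=3K^2+3K+1$ cells. The six directions are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Each cell thus lies on three **lines**: a row, a column, and a diagonal on which $x+y$ is constant.

A cell is empty or holds a red, white or gray stone of **strength** $1,\dots,6$. In each direction, a cell **sees** the nearest stone, if there is one. What a cell sees does not depend on its own content.

2.2. **Moves and Winning.** Red (he) and White (she) move alternately. A move is a pass or a **placement**. A player may place on a cell that sees exactly $s\ge1$ stones of the player's color, provided that the cell is empty or holds a stone, of any color, of strength less than $s$. The new stone has strength $s$ and replaces the old one. Two consecutive passes end the game, and the player with more stones wins.

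**Fact 1.** *Occupied cells stay occupied, and no cell receives more than six placements. A stone of strength 6 is never captured. A stone placed with strength at least 3 cannot be captured on the next move.*

2.3. **Setups and Records.** A **setup** has a gray stone of strength 2 at $(0,0)$, and a red and a white stone of strength 1 on any two other cells. Red moves first. In the **corner setup** these two stones are on opposite corners. A **record** is a setup followed by a sequence of legal moves. A **mistake** is a move that changes the outcome under optimal play.

2.4. **Our Decision Problem.** An instance of the Winning Tumbleweed Record problem, $WTR$, consists of a radius $K$ in unary and a record without passes, whose last configuration has no gray stone and has Red to move. The question is whether Red can force a win from that configuration. Hardness of $WTR$ implies hardness when only the configuration is given.

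2.5. **Passing Moves.** The next claim is needed only in §4.7. In the **full game**, a player passes only when no placement is available, and play continues until neither player has one. For a configuration $c$ arising from a setup, let $v_W(c)$ and $v_R(c)$ be White's final lead in the optimally played full game, with White and Red to move respectively. Part (a) below is remarked on in [1], and part (c) is strategy stealing (see [4]).

*Claim* 2.

(a) A White placement never decreases $v_W$ or $v_R$.

(b) If player $P$ is to move, the previous move was not a pass, and $v_P(c)>0$, then White can force a win under the actual rules.

(c) The corner setup has $v_W>0$.

*Proof.* Order the possible contents of a cell by
$$\text{red }6<\dots<\text{red }1<\text{empty}<\text{white }1<\dots<\text{white }6,\qquad \text{red }2<\text{gray }2<\text{white }2,$$
and order configurations cell by cell. White placements go up in this partial order, and Red placements go down. If $c\le c'$, every cell sees at least as many white stones in $c'$ as in $c$, and at most as many red ones.

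Suppose White places a stone of strength $s$ in $c$. In $c'$, the same cell either holds a white stone of strength at least $s$, or is available to her with strength at least $s$. So every White turn of the full game in $c$ can be matched in $c'$ while keeping the order: she plays the same cell if necessary, and makes any legal turn otherwise. Symmetrically, every Red turn in $c'$ can be matched in $c$. Hence $v_W$ and $v_R$ are monotone, which gives (a). Since Red's turn leads to some $c_1\le c$, we also get $v_R(c)\le v_W(c)$.

For (b), White plays optimally for the full game. As $v_R\le v_W$, voluntary passes by Red keep the value positive. When the game ends, White has no placement, and further Red placements would not give her one. Her lead at that moment is therefore at least the value.

For (c), symmetry gives $v_R=-v_W$, so $v_W\ge0$. The full game ends on a full board. The gray stone does not survive, since three of its six neighbors share a color. As $N$ is odd, $v_W\ne0$. □

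## 3. The Formula Game

3.1. **Quantified DNFs.** Let
$$\Phi=Q_1\xi_1\cdots Q_n\xi_n\;(t_1\vee\dots\vee t_m),$$
where $m\ge1$, each $Q_i$ is a quantifier, $Q_1=\exists$, and each **term** $t_j$ is a conjunction of literals. The variables are set in order, the existential ones by Red and the universal ones by White. Red can force a true term exactly when $\Phi$ is true. Deciding this is PSPACE-complete, by complementing the CNF version [8] and adding a dummy first variable.

3.2. **The Plan of a Formula.** Put $w=m+3$, $h=4m+2$ and $a_{ib}=(2i+b)w$, for $1\le i\le n$ and $b\in\{0,1\}$. Let $i^*=i+1$ if $i<n$ and $\xi_{i+1}$ is universal, and $i^*=i$ otherwise. The **plan** consists of the segments in Table 1, called **tracks**. An **exit** is the unit segment at the indicated end of a track.

| Track | Line | Range | Exit |
|---|---|---|---|
| $S_i$ | $y=-2i$ | $1-2i\le x\le a_{i1}$ | left (none for $i=1$) |
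| $V_{i,b,j}$, $0\le j\le m$ | $x=a_{ib}+j$ | see below | bottom |
| $H_{i,b,j}$, $1\le j\le m$ | $y=4j+2$ | $a_{ib}+j-2\le x\le a_{ib}+j$ | left |
| $M_i$ | $y=h+2i$ | $-2i\le x\le a_{i^*1}+m+1$ | right |
| $C_i$ | $x=-2i$ | $-2i-2\le y\le h+2i+1$ | top |
| $T_j$, $1\le j\le m$ | $y=4j$ | $-2n-1\le x\le(2n+2)w$ | both ends |

TABLE 1. The tracks.

The top of $V_{i,b,j}$ is at $y=4j+6$ for $j<m$, and at $y=h+2i$ for $j=m$. The bottom of $V_{i,b,0}$ is at $y=-2i-1$. For $j\ge1$, call $V_{i,b,j}$ **long** if setting $\xi_i=b$ falsifies a literal of $t_j$. Its bottom is at $y=4j-1$ if it is long, and at $y=4j+1$ otherwise.

The **junctions** are the meeting points of consecutive tracks in the sequences
$$S_i,\ \underbrace{V_{i,b,0},\,H_{i,b,1},\,V_{i,b,1},\dots,H_{i,b,m},\,V_{i,b,m}}_{\text{staircase }(i,b)},\ M_i,\ C_i,\ S_{i+1},\tag{1}$$
where $S_{n+1}$ stands for any of $T_1,\dots,T_m$. Every other meeting point of two tracks is a **crossing**. The **start** is the point $(0,-2)$ of $S_1$. The plan is a spiral: for each variable it climbs one of two staircases, runs left along $M_i$, and descends along $C_i$.

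When a track is entered from its predecessor in (1), a **tail** is the part of the track between the entry junction (excluded) and an end that carries an exit. The following is read off from the coordinates.

**Fact 3.** *Parallel tracks are disjoint. A junction with a successor in (1) never lies on a tail. Apart from the tails of the $T_j$, tails meet other tracks only as follows.*

1. *The tail of a long $V_{i,b,j}$ crosses $T_j$.*
2. *If $\xi_{i+1}$ is universal, the tail of $M_i$ crosses $V_{i+1,0,m}$ and $V_{i+1,1,m}$. On each of these two tracks, no meeting point lies between this crossing and the junction with $M_{i+1}$.*
3. *If $M_i$ is entered from $V_{i,0,m}$, its tail meets $V_{i,1,m}$.*

## 4. The computational complexity of Tumbleweed in legal play

### 4.1. The Problem is in PSPACE.

**Theorem 4** (as in [1, Theorem 3]). *$WTR\in$ PSPACE.*

*Proof.* A record can be checked in polynomial time. By Fact 1 the rest of the game has $O(N)$ moves, so a depth-first search decides it in polynomial space. □

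4.2. **Schematic Description.** The tracks become empty corridors in a block of white stones. Red advances from junction to junction. Each such move threatens to escape through an exit into a large surrounding field, so White must reply on the tail. By replying at a crossing she also cuts a second track. In this way she sets the universal variables and disables the false terms. If Red reaches an uncut $T_j$, he threatens two exits at once and escapes.

4.3. **Territories.** Let $q$ be the number of tracks plus 2, and scale the plan by $10q$. Let $\mu$ be the least multiple of $10q$ such that the scaled plan lies in $[-\mu+10q,\mu-10q]^2$. The **core** is the set of cells $Z=[-\mu,\mu]^2$. Its size is polynomial in $n+m$.

Take any $K\ge K_0+100|Z|$, where $K_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Put $\ell=2\lfloor K/100\rfloor$, so that $\ell>\mu+3$. Define
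$$A=[-4\ell-3,\,4\ell+3]^2,\qquad F=A\setminus Z,\qquad \Lambda=\{(x,y): x\text{ and }y\text{ odd}\}.$$
We call $A$ the **arena** and $F$ the **field**. Writing $\rho=|F\cap\Lambda|$, we have
$$|F|=64\ell^2+O(K),\qquad\rho=16\ell^2+O(K).$$

Translate the arena so that its center is $(-\lfloor K/5\rfloor,\lfloor eK/5\rfloor)$, for some $e\in\{2,3,4\}$. The three possible locations are at distance more than $0.03K$ from each other. All lie in $-0.29K\le x\le-0.11K$, $0.31K\le y\le0.89K$. Within the arena we keep the untranslated coordinates.

Red's **home** $D$ consists of the board cells with $y\le-d$, where $d$ is the least positive integer for which $|D|+\rho\le N/2-\ell^2/4$. Each row has between $K+1$ and $2K+1$ cells, so $K/400\le d\le K/100$ and
$$|D|+\rho=N/2-\ell^2/4-O(K).\tag{2}$$
The rest of the board is the **exterior** $E$.

4.4. **The Gadgets.** An **avenue** is a whole row or column of the core whose fixed coordinate is a multiple of 10 but not of $10q$. Each exit meets $q-1$ avenues, at cells called its **gates**.

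If $p$ is a junction, a gate or the start, its **anchors** are the cells $p\pm(3,-3)$, and its **spokes** are the cells $p\pm(1,-1)$ and $p\pm(2,-2)$. Anchors lie in $\Lambda$. Crossings have no anchors or spokes.

A configuration with Red to move is **admissible** if the following hold.

1. Every cell of $E$ holds a white stone.
2. Every cell of $D$ is empty or red. The top row of $D$ holds red stones of strength at least 2.
3. The cells of $F\cap\Lambda$ hold red **field stones**, and the rest of $F$ is empty. A field stone has strength 6 if it is **inner**, meaning that there is another field stone two steps away in each of the six directions.
4. In $Z$, the anchors and the start hold red stones. The spokes, the avenues and the other track cells are empty. All remaining cells hold white stones.

All other strengths are arbitrary. There is no gray stone, and all but $O(K)$ field stones are inner.

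```
W W W W . W W W W        R . R . R . R . R
W R W W . W W W W        . . . . . . . . .
W W . W . W W W W        R . R . R . R . R
W W W . . W W W W        . . . . . . . . .
. . . . p . . . .        R . R . R . R . R
W W W W . . W W W        . . . . . . . . .
W W W W . W . W W        R . R . R . R . R
W W W W . W W R W        . . . . . . . . .
W W W W . W W W W        R . R . R . R . R
```

FIGURE 4.1. A gate $p$, and part of the field. Diagonals run from upper left to lower right. A junction looks like a gate, except that a track may end at $p$.

The lines that meet $\Lambda$ are those with $x$ odd, with $y$ odd, or with $x+y$ even. Hence:

$(*)$ *A cell outside $\Lambda$ lies on exactly one line that meets $\Lambda$, and both of its neighbors on that line are in $\Lambda$.*

### 4.5. Correctness Claims.

Let $X$ consist of the junctions, the crossings and the start. Let $R$ consist of $X$, $D$, $F\cap\Lambda$ and the anchors. If $\Phi$ is false, White will confine Red to $R$.

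*Claim* 5. Consider a configuration reached from an admissible one, in which all red stones lie in $R$.

(a) Every cell outside $R$ sees at most two red stones, and sees more white stones than red. The only exception is a gate that sees a red stone along its track.

(b) A cell of $X$ sees red stones only along its tracks and, unless it is a crossing, along its diagonal.

*Proof.* All initially white cells lie outside $R$, so they are still white. A cell of $E$ off the edge of the board has at most two neighbors in $A\cup D$. A cell of $E$ on the edge has at least three neighbors, at most one of them outside $E$. This proves (a) for $E$. A cell of $A$ sees a stone in all six directions and cannot see into $D$. It therefore suffices to count the red stones of $A$ that it sees.

*Field stones.* A sight line from a field stone passes the boundary of $Z$ only at the end cell of an avenue. It does not run along the avenue, which misses $\Lambda$, so the next cell is white. Thus, within $A$, field stones are seen only from $F$ and the two outermost layers of $Z$. By $(*)$, a cell outside $\Lambda$ sees at most two of them. A cell of $\Lambda$ in these layers lies in the second layer and is adjacent to at most one end of an avenue, so it sees at most one.

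*Red stones in the core.* An anchor of $p$ is seen only from its five white neighbors, from $p$ and its spokes, and from the other anchor. A stone at $p\in X$ is seen only from its neighbors, spokes and anchors, from its tracks, and from the white stones closing those tracks. None of these cells lies in $F$ or in the two outermost layers. Those outside $R$ fall into four classes, distinguished by their coordinates modulo 10.

- A white neighbor of an anchor sees one red stone.
- A cell congruent to $\pm(1,-1)$ or $\pm(2,-2)$ sees red only along its diagonal.
- A cell with exactly one coordinate divisible by 10 sees red only along the corresponding row or column.
- A cell with both coordinates divisible by 10 lies on at most one track, since it is not in $X$. It sees red only along this track and, if it is a gate, along its diagonal.

This proves (a). The same description of the sight lines gives (b). □

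*Claim* 6. If $\Phi$ is false, then from an admissible configuration White can force at least $N/2+\ell^2/4-O(K)$ white stones at the end of the game.

*Proof.* Call a Red placement **firm** if it is in $X$ and has strength at least 3. A track is **active** if it is $S_1$ or has received a firm placement. White keeps two invariants, which hold initially and after each of her moves.

(I) All red stones lie in $R$, and none lies on an inactive track.

(II) On each active track, the gates of each exit are separated from all junctions by a white stone of strength at least 3, called a **guard**. No red stone lies on the track beyond the guard.

Under these invariants no gate sees red along its track. So if Red places outside $R$, White can capture the stone at once by Claim 5(a), and she does. She also captures any placement of strength at most 2 in $X$, as its cell sees at least four white stones.

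A guard cannot be captured. Outside $X$ it sees at most two red stones. At a crossing it sees at most three, since it sees none along the diagonal or toward the exit.

By Claim 5(b), a firm placement at a crossing must see red along both tracks. It therefore activates nothing and is not beyond a guard. A firm placement at a junction must see red along at least one track. It activates at most one track $\sigma$, and we then say that $\sigma$ is activated **from** the other track.

Activation thus spreads from $S_1$ through junctions. By the structure of (1), the tracks $M_1,\dots,M_n$ can only be activated in this order, and all of them before any $T_j$. Moreover, $M_i$ is activated from $V_{i,b_i,m}$ for some $b_i\in\{0,1\}$, at a time when the whole staircase $(i,b_i)$ is active.

When $\sigma$ is activated, White selects a guard cell on it.

- If $\sigma$ is a long $V_{i,b,j}$, she selects its crossing with $T_j$.
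- If $\sigma=M_i$ and $\xi_{i+1}$ is universal, let $b$ be the answer of her winning formula strategy to $b_1,\dots,b_i$. She selects the crossing with $V_{i+1,1-b,m}$.
- Otherwise she selects the cell of the exit next to its inner endpoint. For $T_j$ she uses the left exit.

The only red stone on $\sigma$ is at the junction just played. By Claim 5 the selected cell sees at most three red stones, and hence at least three white ones. White places there, unless it already holds a white stone of strength at least 3. This restores (II), except for the right exit of a track $T_j$.

In the second case, the guard prevents the junction of $V_{i+1,1-b,m}$ with $M_{i+1}$ from seeing red along $V_{i+1,1-b,m}$ on any later Red turn, by Fact 3(2) and (I). Hence $b_{i+1}=b$ if $M_{i+1}$ is ever activated. So when $T_j$ is activated, $(b_1,\dots,b_n)$ is a play of White's winning strategy, and it falsifies $t_j$. Some $V_{i,b_i,j}$ is then long and active. Its guard lies on $T_j$, between the only junction and the right exit, and serves as the missing guard.

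Whenever no reply is required, White places on an empty cell outside $R$, which is legal by Claim 5(a). She passes only if there is no such cell. At the end she therefore owns every cell outside $R$. Since $|R|\le|D|+\rho+|Z|$, the claim follows from (2). □

We now show what an escape is worth.

*Claim* 7. Suppose that, starting from an admissible configuration, Red has played only on junctions. Suppose White has made at most $q-2$ moves, all but at most one of them placements on tracks. If Red is to move and all gates of some exit see a red stone along their track, then Red can force at least $N/2+\ell^2/4-O(K)$ red stones at the end of the game.

*Proof.* *Entering the field.* The $q-1$ avenues through the exit are 10 apart, so White has not played within distance 3 of one of them. That avenue is empty, and the spokes and anchors of its gate $g$ are untouched. Red places at $g$ with strength at least 3. After White's reply, $g$ is still red, and the line of the avenue is empty from $g$ to the border of the arena in at least one direction.

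The maps $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$ preserve lines, $F$ and $\Lambda$. We may therefore assume that this direction is to the right, along an even row $y=y_0$ with $|y_0|<\ell$.

White has made at most two moves in $F$. Red chooses an even $x_0\in[2\ell,3\ell]$ whose column is empty within $A$, and places at $(x_0,y_0)$. This cell sees $g$ and two adjacent field stones, so the new stone survives White's reply. After that reply, one of the two segments from $(x_0,y_0)$ to $(x_0,y_0\pm3\ell)$ contains no other stone. Red places at its far end, again with strength at least 3. We call this segment the **spine**.

*Holding segments.* Let $P=[\ell,4\ell]\times[-4\ell,4\ell]$. This region contains the spine. Every field stone adjacent to a cell of $P$ is inner, and so is never captured; this includes the field stones just used. Call a segment of an even row or even column in $P$ **held** if it contains no white stone and both its ends are red with strength at least 3.

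By $(*)$, each end of a held segment sees at least three red stones, so White cannot capture it. Each other cell of the segment sees at least four. A White placement there has strength at most 2, and Red can capture it. From now on Red always does so at once, and held segments stay held. All other White moves, including passes, are called **free**.

*Gaining area.* Call an even row **fresh** if it meets the spine and contains no stone of $P$ off the spine. While a fresh row $y$ exists, Red plays the following round. If $(x_0,y)$ is empty, he places there and waits for White's next free move. One of the two segments from $(x_0,y)$ to $(x_0\pm\ell,y)$ then contains no other stone, and Red places at its far end. This creates a held segment with $\ell$ new cells. The round ends with White's next free move.

The spine meets $3\ell/2+1$ even rows. Before the first round, White has made at most four placements in $F$ off the spine. Each round uses one fresh row, and White's free moves in it spoil at most two more. So there are at least $\ell/2-1$ rounds, and the held segments cover at least $3\ell+\ell(\ell/2-1)\ge\ell^2/2$ cells.

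White can never play in $D$. Indeed, a stone of its top row has strength at least 2 and sees at most two white stones, and the lower cells see none. Red fills $D$ and the held segments before he passes. With the inner field stones, he ends with at least $|D|+\rho+\ell^2/2-O(K)$ stones. Now apply (2). □

*Claim* 8. If $\Phi$ is true, then from an admissible configuration Red can force at least $N/2+\ell^2/4-O(K)$ red stones at the end of the game.

*Proof.* Beginning on $S_1$, Red follows (1), each time placing on the junction with the next track. We check below that each track is empty when he enters it. As long as White replies on the tail, the next junction sees Red's last stone and its own two anchors, by Fact 3. Each Red stone therefore has strength at least 3 and survives White's reply. If her reply leaves a tail of the entered track empty, Claim 7 applies, because there are only $q-2$ tracks.

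It remains to choose the route while White keeps replying on tails. For existential $\xi_i$, Red takes the staircase $(i,b_i)$ given by his winning formula strategy. For universal $\xi_i$, White's reply on $M_{i-1}$ lies on at most one of $V_{i,0,m}$ and $V_{i,1,m}$. Red takes a staircase $(i,b_i)$ that avoids it. By Fact 3, each track up to $C_n$ is empty when entered.

The assignment $(b_1,\dots,b_n)$ satisfies some term $t_j$. None of the tracks $V_{i,b_i,j}$ is long, so $T_j$ is empty too. Red enters it. Its two tails are disjoint, so one of them is empty after White's reply, and Claim 7 applies. □

### 4.6. Tumbleweed in Legal Play is PSPACE-Complete.

*Claim* 9. From any setup of radius $K$, one can compute in polynomial time a record without passes that ends in an admissible configuration, up to a half-turn of the board.

*Proof.* Let $r_0$ and $w_0$ be the cells of the red and white setup stones. After a half-turn if necessary, $w_0$ has $y\ge0$. Choose an arena location at distance at least 10 from both cells. Let $B$ consist of the center of the board and all cells within distance 4 of $w_0$.

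*White's moves in the exterior.* White spreads over the empty cells of $E$, always playing next to one of her stones. In particular, her first four moves are in $B$.

*Red's first five moves.* Red first plays cells $r_1,r_2,r_3$, all at distance at least 10 from $A$.

- The cell $r_1$ lies on a line through $r_0$ that misses $w_0$ and the center. One of the three lines does so, and it has at least $K+1$ cells.
- The cell $r_2$ lies on a different line through $r_1$, which is not a row, and has $K/10\le|y|\le K/5$. This is possible because each column or diagonal meets all rows with $y\ge0$ or all rows with $y\le0$.
- The cell $r_3$ lies on the row of $r_2$, in a column that meets $F\cap\Lambda$.

We also require that $r_i$ is not adjacent to $r_{i-1}$, and that the other two lines through $r_i$ miss $B\cup\{r_0,\dots,r_{i-1}\}$. This excludes $O(1)$ of the $\Omega(K)$ candidates at each step. The three moves are then legal, and $r_0,\dots,r_3$ are pairwise non-adjacent stones of strength 1. Only $r_0$ can be adjacent to the center.

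The column of $r_3$ contains no other stone. Red's fourth move is on its lowest cell in $A$, which belongs to $F\cap\Lambda$. His fifth is on its cell with $y=-\lfloor K/2\rfloor$, which belongs to $D$.

*Red's construction.* Playing next to his stones, Red fills this column up to row $-d$, and then fills rows $-d$ and $-d-1$. He raises the stones of row $-d$ to strength at least 2 where necessary. He places the field stones, each two steps from an earlier one. He then places the anchors, each of which shares a row with field stones, and the start, which sees its anchors. Finally he raises the inner field stones to strength 6 where necessary.

This takes at most $2\rho+O(K)$ moves, far fewer than White needs for $E$. The arena therefore contains only red stones throughout, and all these moves are legal.

*White's construction.* The obstacles in $E$ are the center and some of $r_0,\dots,r_3$. Regard the center and $r_0$ as one obstacle if they are adjacent. The neighbors of each obstacle in $E$ form a connected set with no other obstacle in it. So $E$ remains connected without the obstacles, and White reaches all its other cells. She then captures each red obstacle, which has at least two white neighbors, and the gray stone, which has at least five.

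Next she fills the cells of $Z$ that are to be white. Such a cell with an even coordinate lies on an even row or column. Within $A$ this line contains at most one red stone, the start, and it ends at white stones on both sides. So the cell sees a white stone. Each remaining cell $(x,y)$ is in $\Lambda$ and now has a white neighbor, since one of $x\pm1$ is not divisible by 10. The record ends with White's last placement.

*No passes are needed.* After his construction, Red waits by filling empty cells of $D$. This gives him at least $|D|-1$ moves in total. White makes fewer than $N-|D|-|F|$ moves. By (2),
$$|D|-(N-|D|-|F|)=|F|-2\rho-\ell^2/2-O(K)>0,$$
so Red does not run out of moves. □

Since $\ell^2/4=N/30000+O(K)$, Claims 6, 8 and 9 give our main result.

**Theorem 10.** *Let $\delta=10^{-5}$. There are a polynomial $f$ and a polynomial-time algorithm as follows. The input is a formula $\Phi$ as in §3.1, a radius $K\ge f(|\Phi|)$ in unary, and any setup of that radius. The output is a record from that setup, without passes, whose last configuration has no gray stone and has Red to move. From this configuration:*

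1. *if $\Phi$ is true, Red can force at least $(\frac12+\delta)N$ red stones at the end of the game;*
2. *if $\Phi$ is false, White can force at least $(\frac12+\delta)N$ white stones at the end of the game.*

Together with Theorem 4, this yields the following.

**Corollary 11.** *$WTR$ is PSPACE-complete. On the same instances, it is PSPACE-hard to approximate the number of stones Red can guarantee with additive error less than $\delta N$. In particular, this number has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.*

*Remark.* The winner in Theorem 10 occupies more than half of the board. The theorem is therefore unaffected by scoring conventions that also award the empty cells at the end.

### 4.7. One Mistake Suffices.

By Claim 2 with the colors exchanged, Red wins from the corner setup. He is therefore still the winner after any record from that setup with no mistake.

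**Theorem 12.** *Deciding the winner is PSPACE-hard for configurations that have no gray stone and are promised to be reachable from the corner setup by a record, with passes allowed, in which only the last move may be a mistake.*

*Proof.* To keep the colors of §4.4, we let White move first and exchange the colors at the end. White starts at $(0,K)$ and Red at $(0,-K)$. Fix an arena location and a board column $x=x^*$ that meets $F\cap\Lambda$. Let $\Gamma$ be the part of this column strictly between $D$ and $A$, and put $E'=E\setminus\Gamma$. The record has three stages.

*Stage 1, in which Red passes.* By Claim 2(c), White has a first placement $u$ after which $v_R>0$, and she makes it. The cell $u$ lies on one of the two board edges at her corner, or between that corner and the center. Hence $u\in E'$. White fills $E'$, capturing the gray stone on the way. She then raises each of her stones to the number of white stones it sees, where necessary. These numbers never decrease during the stage, so the resulting configuration does not depend on $u$.

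*Stage 2, in which White passes.* Red plays $(x^*,-K-x^*)$, which sees his corner along the edge, and then $(x^*,-d)$. He builds and strengthens the top rows of $D$ as in Claim 9. Using the sight line through $\Gamma$, he places a first field stone. He then completes the field stones and anchors as in Claim 9, but omits the start.

*Stage 3.* While Red passes, White fills her cells of the core as in Claim 9, and all but one cell of $\Gamma$. Red then places the start stone, and White fills the last cell of $\Gamma$.

The final configuration is admissible, so Red wins from it exactly when $\Phi$ is true. It can be computed in polynomial time without knowing $u$.

It remains to show that White can force a win in every earlier position. It suffices to treat the positions with Red to move, since no Red move can destroy a forced win for White. In Stage 1, including its final position, this follows from Claim 2(a) and (b).

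After Stage 1, no stone of $E'$ can be the first of them to be captured. A stone on the edge of the board has at most one neighbor outside $E'$. Any other stone has at least two neighbors in $E'$. It also has strength at least 4, because it saw white stones in the directions $(\pm1,0)$, $(0,1)$ and $(-1,1)$. So $E'$ stays white under any play.

Let $Y$ consist of $A\setminus\Lambda$ and the top cell of $\Gamma$, which is also outside $\Lambda$. By $(*)$, each cell of $Y$ lies on two lines that miss $\Lambda$. In both directions, these lines stay in $Y$ until they reach $E'$. Thus, while $Y$ contains no red stone, each of its cells sees at least four white stones.

This is the case in every remaining position with Red to move, other than the final one. From such a position, White captures each red stone placed in $Y$ and otherwise fills $Y$. By (2), she ends with at least
$$|E'|+|Y|\ge N-|D|-\rho-O(K)>N/2$$
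stones. In Stage 2, Red could also end the game by passing right after a White pass. He would then lose, having at most $\rho+O(K)<|E'|$ stones. Hence only the last move can be a mistake. □

## 5. Conclusion

5.1. **Walls that Repair Themselves: the Technique.** Our white walls may have any strength. They hold because a red intruder sees at most two red stones and is captured at once. This freedom makes the configurations easy to reach, since White has to produce only a pattern of colors. The linear margin comes from letting all threats share one field. A separate prize for each threat could be only a vanishing fraction of the board.

5.2. **The Scope of our Results.** Theorem 10 shows that gray stones are unnecessary for hardness, and that there is no complexity gap between arbitrary and legally reachable configurations. Theorem 12 addresses the stricter reading of the conjecture in [1]. From the corner setup, deciding the winner is trivial after no mistake and PSPACE-hard after at most one.

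The records are cooperative and do not resemble human games. Our notion of a mistake concerns only the outcome, so it does not restrict the moves of a player who is already losing.

5.3. **How Well Can the Score be Approximated?** We have not optimized $\delta$. It remains open to find the largest constant for which Corollary 11 holds. It is also open whether the gap survives when all stones of the given configuration have strength 1, since Claim 7 relies on strong field stones.
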